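# Alternation Cannot Be Dropped: Lower Bounds for Simultaneous Preconditioning in Low-Tubal-Rank Tensor Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternating Preconditioned Gradient Descent (APGD) recovers over-parameterized low-tubal-rank tensors at a linear rate, however small its damping parameter is. We show that this guarantee cannot be extended to simultaneous updates of the two factors, and we determine how much is lost. Without damping, the simultaneous method is ScaledGD. For an arbitrarily small restricted isometry constant $\delta$, we construct a weighted least-squares problem on which ScaledGD fails to converge to the ground truth from almost every initialization. The target has condition number one, and a single surplus component suffices. With damping equal to $\gamma$ times the residual, we prove that the best worst-case local progress per iteration, over all constant step sizes, is of order exactly $\min\{1,\gamma/\delta\}$. The progress of APGD does not deteriorate as $\gamma\to0$. We also show that the damping rule used for APGD in practice can make the error of the simultaneous method double at every step.

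**Index Terms:** low-tubal-rank tensor estimation, over-parameterization, ScaledGD, damping, lower bounds.

## I. Introduction

Low-tubal-rank tensor recovery asks for a tensor $\mathcal X_\star\in\mathbb R^{n_1\times n_2\times n_3}$ given linear measurements $\mathfrak M(\mathcal X_\star)$. Factorized methods write the estimate as a t-product $\mathcal X=\mathcal L*\mathcal R^\top$ of width $r$ and minimize
$$f(\mathcal X)=\tfrac12\|\mathfrak M(\mathcal X-\mathcal X_\star)\|_2^2 .$$
ScaledGD [2] preconditions the gradient of each factor by the inverse Gram tensor of the other. When the rank is exact, its local rate is independent of the condition number of the target.

Liu, Han, Tang, Fan and Wang [1] pointed out that the rank can fail to be exact in two ways. The width $r$ may exceed the tubal-rank, or it may equal the tubal-rank while some Fourier slice has smaller rank. They observed ScaledGD breaking down in both cases and proposed APGD, which damps the preconditioners and updates the factors in turn. Their guarantee places no lower bound on the damping.

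Alternation costs a second gradient evaluation per iteration, and the evidence that it is needed is indirect. Lemma 2 of [1] gives a smoothness bound for ScaledGD that blows up near the target. This obstructs one proof, but it does not decide whether the iterates converge. Likewise, the lower bound on damping assumed for simultaneous methods in [3] is only a sufficient condition. We therefore ask: **does the guarantee of APGD survive when the factors are updated simultaneously, and if not, how much damping replaces alternation?**

### A. Our contributions

Let $\epsilon_t$ be the recovery error in the Fourier domain, $\eta$ the step size and $\lambda_t$ the damping.

- We give a problem on which undamped simultaneous updates satisfy $\limsup_t\epsilon_t\gtrsim\eta^2\delta$ from almost every initialization (Theorem 1). It covers both types of over-parameterization.
- We show that any damping $\lambda_t\lesssim\eta^2\delta^2\epsilon_t$ allows the error to double at every step from arbitrarily accurate initial points (Theorem 2).
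- We prove matching bounds on the local rate under proportional damping (Theorems 3 and 4). A constant rate requires damping of order $\delta\epsilon_t$, and this amount suffices.

**Table I.** Local behavior under over-parameterization. Progress $q$ means $\epsilon_t\le C(1-q)^t\epsilon_0$.

| Source | Updates | Damping | Result |
|---|---|---|---|
| APGD [1], [4] | alternating | arbitrarily small | constant progress |
| PrecGD [3] | simultaneous, symmetric | $\asymp\gamma\epsilon_t$, $\gamma$ small | progress $\gtrsim\gamma^2$ |
| Theorem 1 | simultaneous | none | failure almost everywhere |
| Theorems 3, 4 | simultaneous | $\asymp\gamma\epsilon_t$, $\gamma$ small | progress $\asymp\min\{1,\gamma/\delta\}$ |

### B. Related work

**Preconditioning under over-parameterization.** The closest result is Theorem 4 of Zhang, Fattahi and Zhang [3]. For symmetric factorizations with damping at least $\gamma$ times the error, it gives linear convergence with a step size of order $\gamma^2$ as $\gamma\to0$. That paper also reports erratic behavior of ScaledGD and attributes it to shrinking admissible step sizes. Other damped methods are analyzed in [5]–[7]. Alternating scaled updates appear in [12], and [4] observed that they remove the need for damping in matrix sensing. Li et al. [8] proved that a pseudo-inverse version of ScaledGD solves over-parameterized unweighted factorization from a Nyström initialization. Such initial points form a null set, so this is consistent with Theorem 1.

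**Lower bounds.** Sublinear lower bounds under over-parameterization are known for unpreconditioned gradient descent on matrices [9], [10] and on tubal tensors [11]. In those examples the iterates still converge to the target. We know of no earlier proof that ScaledGD fails almost everywhere, and of no matching bounds in terms of the damping.

## II. Notations and preliminaries

Calligraphic letters denote real tensors. The corresponding plain letter denotes the block diagonal matrix of Fourier slices. Thus t-products become matrix products [13], and $\|X\|_F=\sqrt{n_3}\|\mathcal X\|_F$. The first Fourier slice is real. The multi-rank lists the ranks of the slices, and the tubal-rank is their maximum. We write $X^*$ for the conjugate transpose.

The symbols $O(\cdot)$, $\lesssim$ and $\asymp$ hide universal constants. Constants in $O_*(\cdot)$ may also depend on the target, the operator, $r$, $\delta$, $\eta$ and $\gamma$.

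**Definition 1 (T-RIP).** The operator $\mathfrak M$ has the $(\delta,2r)$-T-RIP if
$$\big|\|\mathfrak M(\mathcal Z)\|_2^2-\|\mathcal Z\|_F^2\big|\le\delta\|\mathcal Z\|_F^2$$
for all $\mathcal Z$ of tubal-rank at most $2r$.

## III. Main results

### A. Problem formulation and assumptions

Throughout, $0<\delta\le1/20$ and $\operatorname{rank}_t(\mathcal X_\star)\le r\le\min\{n_1,n_2\}$. The number of *surplus components* is $k=rn_3-\operatorname{rank}(X_\star)\ge1$. Put
$$E=X-X_\star,\qquad \epsilon=\|E\|_F,\qquad G=H(E),$$
where $H$ represents $\mathfrak M^*\mathfrak M$ in the Fourier domain. Then $G$ represents $\nabla f$.

Simultaneous Preconditioned Gradient Descent (SPGD) is the iteration
$$L_+=L-\eta GR(R^*R+\lambda I)^{-1},\qquad R_+=R-\eta G^*L(L^*L+\lambda I)^{-1}.\tag{1}$$
As in [1], the factors are rebalanced before each update, so that $L=U\Sigma^{1/2}$ and $R=V\Sigma^{1/2}$ for an SVD $X=U\Sigma V^*$. APGD performs the first update in (1), rebalances, recomputes $G$, and then performs the second.

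For $\lambda=0$, iteration (1) is ScaledGD. It then commutes with the changes of basis $(L,R)\mapsto(LJ,RJ^{-*})$ [2], so rebalancing has no effect on the products $X_t$.

**Assumption 1** (used in Theorems 2 and 3). The first Fourier slice of $\mathcal X_\star$ is nonzero and has rank less than $r$.

### B. Main theorems

**Theorem 1 (No damping).** There is a universal constant $c_0>0$ with the following property. Let $n_1,n_2\ge3$ and $r=2$, and let the first Fourier slice of $\mathcal X_\star$ be $e_1e_1^\top$. Consider
$$f(\mathcal X)=\frac12\sum_{i,j,l}w_{ij}(\mathcal X-\mathcal X_\star)_{ijl}^2,\qquad w_{ij}=\begin{cases}1-\delta,& i=1\text{ or }j=1,\\ 1,&\text{otherwise.}\end{cases}\tag{2}$$
For every $0<\eta\le0.9$ and Lebesgue-almost every $(\mathcal L_0,\mathcal R_0)$, ScaledGD is defined for all $t$ and
$$\limsup_{t\to\infty}\epsilon_t\ge c_0\eta^2\delta .$$

**Theorem 2 (Small damping).** There is a universal constant $c_1>0$ with the following property. Suppose Assumption 1 holds and $0<\eta\le1$. There are a $(\delta,2r)$-T-RIP operator, a radius $\bar\epsilon>0$, and initial points $\mathcal X_0\neq\mathcal X_\star$ arbitrarily close to $\mathcal X_\star$, from which SPGD satisfies
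$$\epsilon_{t+1}\ge2\epsilon_t\quad\text{until }\epsilon_t>\bar\epsilon .$$
This holds for every damping sequence with $0<\lambda_t\le c_1\eta^2\delta^2\epsilon_t$ during these steps.

**Theorem 3 (Lower bound on the rate).** Under Assumption 1 there is a $(\delta,2r)$-T-RIP operator with the following property. Let $\eta>0$, let $0<\gamma<\delta/6$, and set $\lambda_t=\gamma\sqrt{2n_3f(\mathcal X_t)}$. For every $T$ there are initial points $\mathcal X_0\neq\mathcal X_\star$ arbitrarily close to $\mathcal X_\star$ from which SPGD satisfies
$$\epsilon_t\ge\tfrac12\left(1-\frac{6\gamma}{\delta}\right)^t\epsilon_0\qquad(0\le t\le T).$$

**Theorem 4 (Matching upper bound).** Let $\mathfrak M$ have the $(\delta,2r)$-T-RIP, let $0<\eta\le1/2$, and suppose that
$$10\,\eta\delta\,\epsilon_t\le\lambda_t\le\frac{\epsilon_t}{4\sqrt k}.$$
From every initial point sufficiently close to $\mathcal X_\star$, SPGD satisfies
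$$\epsilon_t\le\Big(1+\frac1{50\delta}\Big)\Big(1-\frac\eta4\Big)^t\epsilon_0 .$$

*Proof.* See Section III-D and the Appendix. ∎

**Remark 1 (Comparison with APGD).** For $0<\eta\le1$ and any $0\le\lambda_t\le\epsilon_t/(4\sqrt k)$, APGD satisfies $\epsilon_{t+1}\le(1-\eta/2)\epsilon_t$ near the target, with pseudo-inverses if $\lambda_t=0$. This kind of guarantee is due to [1], [4]. Appendix F verifies it directly, so that the comparison is self-contained. In particular, APGD converges locally on every example above.

**Remark 2 (Initialization).** Theorem 1 holds with probability one for Gaussian initialization at any scale. It also holds after an arbitrarily small Gaussian perturbation of any pair of factors, including exact factors of $\mathcal X_\star$.

Theorems 2 and 3 concern finitely many steps, and their inequalities are proved with room to spare. For a continuous damping rule they therefore persist at nearby initial points. These include points of multi-rank $(r,\dots,r)$, as assumed in [1].

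**Remark 3 (Scope).** The lower bounds use constructed operators and make no claim about Gaussian measurements. Theorem 1 is proved for $r=2$, whereas Theorems 2–4 allow general $r$. Step sizes are constant. Unlike [3], Theorem 4 treats only quadratic losses and does not quantify its neighborhood.

### C. Why simultaneous updates fail

Let $\theta(\sigma)=\sigma/(\sigma+\lambda)$. Multiplying the two updates in (1) gives
$$X_+=X-\eta GV\theta(\Sigma)V^*-\eta U\theta(\Sigma)U^*G+\eta^2GV\Sigma(\Sigma+\lambda I)^{-2}U^*G.\tag{3}$$
As noted in [1], alternation removes the last term. Under exact parameterization that term is $O_*(\epsilon^2)$. With a surplus singular value $\sigma$ and no damping, it is a product of two errors divided by $\sigma$, so it need not vanish as $\epsilon\to0$.

The weights in (2) exploit this. The error in the signal column of a factor tends to shrink by $1-\eta(1-\delta)$ per step, while the surplus column tends to shrink by $1-\eta$. The denominator therefore decays faster than the numerator.

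### D. Proof sketch

For Theorem 1, we first reduce any run that stays near the target to a recursion in four scalars.

**Lemma 1.** In the setting of Theorem 1, let $\phi=c_0\eta\delta$ with $c_0$ sufficiently small. For almost every initialization, ScaledGD is defined for all $t$ and has the following property. If $\epsilon_t\le\eta\phi$ for all $t\ge t_0$, then for $t\ge t_0$ there are nonzero reals $\zeta_t,\xi_t$ and positive reals $\omega_t,\chi_t$ such that $|\xi_t\zeta_t|\lesssim\phi$ and
$$\zeta_{t+1}=\frac{\rho_t\zeta_t+\beta_t\omega_t^2\xi_t}{1+\alpha_t\omega_t^2\xi_t^2},\qquad \omega_{t+1}=\frac{\nu_t\omega_t}{1+\alpha_t\omega_t^2\xi_t^2},\tag{4}$$
$$\xi_{t+1}=\frac{\rho'_t\xi_t+\beta'_t\chi_t^2\zeta_t}{1+\alpha'_t\chi_t^2\zeta_t^2},\qquad \chi_{t+1}=\frac{\nu'_t\chi_t}{1+\alpha'_t\chi_t^2\zeta_t^2}.\tag{5}$$
All eight coefficients are positive and $\asymp1$, and $\nu_t,\nu_t'\ge1+\eta\delta/2$. The implied constants do not depend on $c_0$.

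**Lemma 2.** If $c_0$ is sufficiently small, no infinite sequence has the properties listed in Lemma 1.

Since $\eta\phi=c_0\eta^2\delta$, the two lemmas prove Theorem 1.

The other theorems use a first-order form of (3). Let $\Pi_L$ and $\Pi_R$ be the orthogonal projectors onto the column and row spaces of $X_\star$. They split $E$ into the orthogonal blocks
$$E_{11}=\Pi_LE\Pi_R,\quad E_{12}=\Pi_LE\Pi_R^\perp,\quad E_{21}=\Pi_L^\perp E\Pi_R,\quad E_{22}=\Pi_L^\perp E\Pi_R^\perp .$$
Let $S=U_2\Sigma_2V_2^*$ be the part of the SVD of $X$ after its first $\operatorname{rank}(X_\star)$ terms. It has rank at most $k$. Put
$$\Theta_L=U_2\theta(\Sigma_2)U_2^*,\quad \Theta_R=V_2\theta(\Sigma_2)V_2^*,\quad W=V_2\Sigma_2(\Sigma_2+\lambda I)^{-2}U_2^*.$$

**Lemma 3.** If $\epsilon$ is small and $0\le\lambda\le\epsilon$, then $S=E_{22}+O_*(\epsilon^2)$, both $\Pi_LU_2$ and $\Pi_RV_2$ are $O_*(\epsilon)$, and
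$$E_+=E-\eta G(\Pi_R+\Theta_R)-\eta(\Pi_L+\Theta_L)G+\eta^2GWG+O_*(\epsilon^2).\tag{6}$$

Theorem 2 follows from an expanding invariant cone for (6). Theorem 3 follows from an invariant ray of its main part, along which the surplus factors change sign at every step and barely shrink. Theorem 4 uses a Lyapunov function that weights the off-diagonal blocks by a factor of order $1/\delta$.

## IV. Analysis of stylized applications

### A. Weighted low-tubal-rank tensor factorization

The loss (2) satisfies the T-RIP with constant $\delta$ at every rank. Two targets of condition number one show that Theorem 1 covers both types of over-parameterization.

- If every Fourier slice equals $e_1e_1^\top$, the tubal-rank is one and $r=2$ overestimates it.
- If $n_3\ge2$ and all slices after the first equal $e_1e_1^\top+e_2e_2^\top$, the multi-rank is $(1,2,\dots,2)$. The tubal-rank is specified exactly, and $k=1$.

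Since $\delta$ may be arbitrarily small, no stronger requirement on the T-RIP constant, short of $\delta=0$, rescues ScaledGD.

### B. Low-tubal-rank tensor recovery

The experiments in [1] use $\lambda_t=f(\mathcal X_t)/10$, which is at most $\epsilon_t^2$. This rule satisfies the hypothesis of Theorem 2 whenever $\epsilon_t\le c_1\eta^2\delta^2$. With simultaneous updates it therefore makes the ground truth unstable.

For the rule $\lambda_t=\gamma\sqrt{2n_3f(\mathcal X_t)}$, call $q\in[0,1]$ *attainable* if some constant step size has the following property. For every $(\delta,2r)$-T-RIP operator, there are a constant $C$ and a neighborhood of $\mathcal X_\star$ from which SPGD satisfies $\epsilon_t\le C(1-q)^t\epsilon_0$ for all $t$. Let $q_\star$ be the supremum of the attainable values.

**Corollary 1.** Under Assumption 1, for $0<\gamma\le1/(5\sqrt k)$,
$$\frac1{44}\min\Big\{1,\frac\gamma\delta\Big\}\le q_\star\le6\min\Big\{1,\frac\gamma\delta\Big\}.$$

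*Proof.* The upper bound is trivial for $\gamma\ge\delta/6$, and otherwise follows from Theorem 3 as $T\to\infty$. The T-RIP gives $0.97\gamma\epsilon_t\le\lambda_t\le1.03\gamma\epsilon_t$. Hence Theorem 4 applies with $\eta=\min\{1/2,\gamma/(11\delta)\}$, which gives the lower bound. ∎

## V. Conclusion

The insensitivity of APGD to small damping depends on alternation. Without damping, simultaneous updates can miss the ground truth from almost every initialization. With proportional damping, they keep a constant worst-case rate only when the damping is at least of order $\delta$ times the error. We have not located the threshold for mere local stability, which Theorems 2 and 4 place between the orders $\eta^2\delta^2\epsilon_t$ and $\eta\delta\epsilon_t$. Extending Theorem 1 to all widths also remains open.

## Appendix

Sections A–C prove Lemmas 1–3. Sections D–F prove Theorems 2–4 and Remark 1.

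### A. Proof of Lemma 1

Put $\mu=1-\delta$. The weights in (2) do not depend on the third index, so the Fourier slices evolve independently. In the first slice write
$$L=\begin{bmatrix}A\\B\end{bmatrix},\qquad R=\begin{bmatrix}C\\D\end{bmatrix},\qquad \tilde A=A(L^\top L)^{-1},\qquad \tilde C=C(R^\top R)^{-1},$$
where $A,C\in\mathbb R^{1\times2}$ are the first rows. The gradient in this slice is
$$G=\mu(LR^\top-e_1e_1^\top)+\delta\operatorname{diag}(0,BD^\top).$$
Since $D^\top D(R^\top R)^{-1}=I-C^\top\tilde C$, ScaledGD reads
$$A_+=(1-\eta\mu)A+\eta\mu\tilde C,\qquad B_+=(1-\eta)B+\eta\delta BC^\top\tilde C,\tag{7}$$
and symmetrically for $C_+$ and $D_+$.

**Step 1: discarding a null set.** We pull back null sets along the iteration, as in [14]. The ScaledGD map is rational in the entries of $(\mathcal L,\mathcal R)$.

Fix a point at which, in every slice, the first rows vanish and the Gram matrices are invertible. Suppose the target were zero. The calculation giving (7) then shows that the Jacobian at this point is diagonal, with entries $1-\eta\mu$ and $1-\eta$.

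For the actual target, the Jacobian at $s$ times this point equals the Jacobian at the point itself for the target $\mathcal X_\star/s^2$. It is therefore invertible for large $s$. So the Jacobian determinant is a nonzero rational function. The map is a local diffeomorphism off a null set, and preimages of null sets are null.

Each of the following conditions defines a null set:

- a Gram matrix is singular in some slice;
- $B$ or $D$ has rank less than two;
- $\tilde C$ and $A$ are linearly dependent, or $\tilde A$ and $C$ are linearly dependent.

The second uses $n_1,n_2\ge3$. Almost every orbit thus avoids all three conditions forever. They are invariant under $(L,R)\mapsto(LJ,RJ^{-\top})$. Fix such an orbit with $\epsilon_t\le\eta\phi$ for all $t\ge t_0$.

**Step 2: coordinates.** We have $AC^\top=1+O(\eta\phi)>0$. After a change of basis we may therefore assume $A=C=(a,0)$, with $a=1+O(\eta\phi)$.

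Write $B=(b,p)$ and $D=(d,q)$ by columns. The vectors $ab$ and $ad$ are parts of the first column and first row of the error, so $\|b\|,\|d\|=O(\eta\phi)$. Define
$$\zeta=\frac{p^\top b}{\|p\|^2},\quad \omega=\frac{\|b-\zeta p\|}{\|p\|},\quad \xi=\frac{q^\top d}{\|q\|^2},\quad \chi=\frac{\|d-\xi q\|}{\|q\|}.$$
Since $(1,-\xi)R^\top R=(a^2+\|d-\xi q\|^2,\,0)$, we have
$$\tilde C=g\,(1,-\xi),\qquad g=1+O(\eta\phi).$$
The same holds for $\tilde A$ with $\zeta$ in place of $\xi$. By Step 1, $\xi,\zeta\ne0$ and $\omega,\chi>0$.

**Step 3: one iteration.** By (7),
$$A_+=a_L(1,-h\xi),\qquad C_+=a_R(1,-h'\zeta),$$
where $a_L,a_R=1+O(\eta\phi)$ and $h,h'=\eta\mu(1+O(\phi))$. The new $(1,1)$ entry of the slice is
$$a_+^2=a_La_R(1+hh'\xi\zeta).$$
It also equals $1+O(\eta\phi)$, because $\epsilon_{t+1}\le\eta\phi$. Hence
$$\eta\,\xi\zeta=O(\phi).\tag{8}$$

Let $J$ have columns $\frac{a_R}{a_+}(1,-h'\zeta)^\top$ and $(h\xi,1)^\top$. Then $J^{-\top}$ has columns $\frac{a_L}{a_+}(1,-h\xi)^\top$ and $(1+hh'\xi\zeta)^{-1}(h'\zeta,1)^\top$. Moreover $A_+J=C_+J^{-\top}=(a_+,0)$. We use this basis at time $t+1$.

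By (7), $B_+=(1-\eta)(b,p)+\eta\delta ag\,b\,(1,-\xi)$. Multiplying by $J$ and using (8) gives
$$b_+=s_1b-s_2\zeta p,\qquad p_+=s_3p+\eta s_4\xi b,$$
where, up to additive errors $O(\phi)$,
$$s_1=1-\eta\mu,\quad s_2=\eta\mu(1-\eta),\quad s_3=1-\eta,\quad s_4=\mu-\eta\mu^2-\delta .$$
The same computation applies to $D_+J^{-\top}$, since the extra scalar factor is $1+O(\phi)$.

For $\eta\le0.9$ and $\delta\le1/20$, the main terms satisfy
$$s_3\ge0.1,\qquad s_4\ge0.08,\qquad s_1-s_2=\delta+\mu(1-\eta)^2\ge0.01,\qquad s_1/s_3\ge1+\eta\delta.\tag{9}$$

**Step 4: the recursion.** Identify the plane spanned by $b$ and $p$ isometrically with $\mathbb C$, so that $b/p=z:=\zeta+i\omega$. Then
$$\frac{b_+}{p_+}=\frac{s_1z-s_2\zeta}{s_3+\eta s_4\xi z}.$$
The real part of this number is $\zeta_+$, and the modulus of its imaginary part is $\omega_+$.

Now multiply $\zeta,\omega,\xi,\chi$ by $\sqrt\eta$ at all times, keeping their names. Then (8) becomes $\xi\zeta=O(\phi)$, and the rescaled quotient is
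$$\frac{\rho\zeta+i\kappa_1\omega}{1+i\kappa_2\omega\xi},\qquad(\rho,\kappa_1,\kappa_2)=\frac{(s_1-s_2,\ s_1,\ s_4)}{s_3+s_4\xi\zeta}.$$
Taking real and imaginary parts gives (4), with
$$\beta=\kappa_1\kappa_2,\qquad \alpha=\kappa_2^2,\qquad \nu=\kappa_1-\rho\kappa_2\xi\zeta .$$
By (9), all coefficients are positive and $\asymp1$. Also $\nu\ge1+\eta\delta-O(\phi)\ge1+\eta\delta/2$ for small $c_0$. Equation (5) follows by symmetry. ∎

### B. Proof of Lemma 2

Put $P_t=\omega_t|\xi_t|$ and $Q_t=\chi_t|\zeta_t|$. Let $\tau^2=c'\eta\delta$, where the universal constant $c'\le1$ is chosen so that $\alpha_t\tau^2$ and $\alpha_t'\tau^2$ are at most $\eta\delta/4$. The ratio $\phi/\tau^2=c_0/c'$ can be made as small as needed.

**Step 1.** We claim that $P_t\ge\tau$ implies
$$\text{(a) }|\zeta_{t+1}|\gtrsim\tau\,\omega_{t+1},\qquad\text{(b) }|\xi_t|\lesssim\sqrt\phi\,\chi_t,\qquad\text{(c) }Q_{t+1}\ge\tau .$$

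Multiplying the first equation of (4) by $\xi_t$ gives
$$\xi_t\zeta_{t+1}=\frac{O(\phi)+\beta_tP_t^2}{1+\alpha_tP_t^2}\asymp\frac{P_t^2}{1+P_t^2}\gtrsim\tau^2.\tag{10}$$
The second equation gives $|\xi_t|\omega_{t+1}\asymp P_t/(1+P_t^2)$. Dividing the two estimates proves (a).

Since $\xi_{t+1}\zeta_{t+1}=O(\phi)$, estimate (10) also gives
$$|\xi_{t+1}|\lesssim(\phi/\tau^2)\,|\xi_t|.\tag{11}$$
In particular $\xi_{t+1}\zeta_t=O(\phi)$. Multiplying the first equation of (5) by $\zeta_t$ now shows that $\beta_t'Q_t^2\lesssim\phi(1+Q_t^2)$. Thus $Q_t^2\lesssim\phi$.

The same equation can be written as
$$\beta_t'\chi_t^2\zeta_t=(1+\alpha_t'Q_t^2)\xi_{t+1}-\rho_t'\xi_t .$$
By (11), the right side has modulus $\asymp|\xi_t|$. Hence $|\xi_t|\asymp\chi_tQ_t$, which proves (b).

Finally, $\chi_{t+1}\asymp\chi_t$ by (5). Using (b) and (10),
$$Q_{t+1}\asymp\chi_t|\zeta_{t+1}|\gtrsim\frac{|\xi_t\zeta_{t+1}|}{\sqrt\phi}\gtrsim\frac{\tau^2}{\sqrt\phi}.$$
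This proves (c) when $\phi/\tau^2$ is small.

**Step 2.** Suppose that $P_t\ge\tau$ for some $t\ge t_0$. By (c), the mirror image of the claim applies at time $t+1$. Its part (b) gives $|\zeta_{t+1}|\lesssim\sqrt\phi\,\omega_{t+1}$. This contradicts (a), because $\omega_{t+1}>0$ and $\sqrt\phi/\tau$ is small. Therefore $P_t<\tau$ for all $t\ge t_0$, and by symmetry $Q_t<\tau$.

**Step 3.** By (4) and (5), both $\omega_t$ and $\chi_t$ now grow at each step by a factor of at least
$$\frac{1+\eta\delta/2}{1+\eta\delta/4}>1.$$
They tend to infinity. Since $P_t,Q_t<\tau$, it follows that $|\xi_t|+|\zeta_t|\to0$.

On the other hand, (4) and (5) give universal constants $c,C>0$ with
$$|\xi_{t+1}|+|\zeta_{t+1}|\ge\big(c\min\{\omega_t^2,\chi_t^2\}-C\big)\big(|\xi_t|+|\zeta_t|\big).$$
The positive quantity $|\xi_t|+|\zeta_t|$ thus eventually at least doubles at every step, a contradiction. ∎

### C. Proof of Lemma 3 and a two-dimensional reduction

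By the Eckart–Young theorem, $\|S\|_F\le\epsilon$. Hence $X_1=X-S$ is within $2\epsilon$ of $X_\star$ and, for small $\epsilon$, has the same rank. Its column and row projectors $\Pi_L',\Pi_R'$ are therefore within $O_*(\epsilon)$ of $\Pi_L,\Pi_R$.

Since $\Pi_L'U_2=0$ and $\Pi_R'V_2=0$, the bounds on $\Pi_LU_2$ and $\Pi_RV_2$ follow. Moreover,
$$S=(I-\Pi_L')(X_\star+E)(I-\Pi_R')=E_{22}+O_*(\epsilon^2).$$
On the nonzero singular values of $X_1$ we have $\theta(\sigma)=1-O_*(\epsilon)$ and $\sigma/(\sigma+\lambda)^2=O_*(1)$. Substituting these into (3) and using $G=O_*(\epsilon)$ gives (6). ∎

**Reduction.** Under Assumption 1, choose real orthonormal bases that diagonalize the first slice of $X_\star$. Select the $2\times2$ block formed by one positive singular value and one zero singular value, in that order.

In Sections D and E, $H$ acts on this block as a self-adjoint map with $\|H-I\|\le\delta$, and as the identity on all other entries. The operator $\mathfrak M$ represented by $H^{1/2}$ then satisfies the T-RIP with constant $\delta$ at every rank.

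If $E$ is supported on the block, then $X$ has tubal-rank at most $r$. By (3), $E_+$ is supported on the block as well. We may thus regard $E$ and $G$ as real $2\times2$ matrices.

Put $\sigma=E_{22}$. By Lemma 3, $S=\sigma'uv^\top$ with $\sigma'=\sigma+O_*(\epsilon^2)$ and unit vectors $u,v=e_2+O_*(\epsilon)$. Suppose that $\epsilon=O_*(|\sigma|+\lambda)$. Replacing $\sigma'$ by $\sigma$ then changes $|\sigma'|/(|\sigma'|+\lambda)$ by $O_*(\epsilon)$, and changes $\sigma'/(|\sigma'|+\lambda)^2$ by $O_*(1)$. Hence (6) becomes
$$E_+=E-\eta(G\Theta+\Theta G)+\frac{\eta^2\sigma}{(|\sigma|+\lambda)^2}\,Ge_2e_2^\top G+O_*(\epsilon^2),\tag{12}$$
where $\Theta=\operatorname{diag}\big(1,\ |\sigma|/(|\sigma|+\lambda)\big)$.

### D. Proof of Theorem 2

Let $M$ be a large universal constant. Put
$$d=\delta/2,\qquad \beta=\eta d/M,\qquad w=(1,\beta)^\top,\qquad c_1=1/(4M^2).$$
The hypothesis on the damping is then $\lambda\le\beta^2\epsilon$. Define $G=H(E)$ on the block by
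$$G=E+d\begin{bmatrix}E_{12}+E_{21}+\beta E_{22}&E_{11}\\E_{11}&\beta E_{11}\end{bmatrix}.$$
This map is self-adjoint, and $\|H-I\|=d\sqrt{2+\beta^2}\le\delta$.

Consider the cone
$$\mathcal K=\Big\{E:\ x:=E_{11}>0,\quad \tfrac12<\frac{E_{ij}}{xw_iw_j}<2\ \text{ for all }i,j\Big\}.$$
For $E\in\mathcal K$ we have $x\le\epsilon\le2x$ and $\sigma\asymp\sigma+\lambda\asymp\beta^2x$, so (12) applies.

Since $\beta/d\le1/M$, both $G_{i2}$ and $G_{2i}$ equal $d\,xw_i(1+O(1/M))$. The $(i,j)$ entry of the quadratic term in (12) is therefore
$$Kxw_iw_j\big(1+O(1/M)\big),\qquad K=\frac{\eta^2d^2x\sigma}{(\sigma+\lambda)^2}\asymp M^2 .$$
Because $\eta d=M\beta$, the $(i,j)$ entry of $E-\eta(G\Theta+\Theta G)$ is $O(M)\,xw_iw_j$.

Choose $\bar\epsilon$ so that the remainder in (12) is at most $\beta^2x$ whenever $\epsilon\le\bar\epsilon$. Then
$$(E_+)_{ij}=Kxw_iw_j\big(1+O(1/M)\big).$$
For large $M$ this gives $E_+\in\mathcal K$ and $\epsilon_+>4x\ge2\epsilon$. The theorem follows by induction from any small $E_0\in\mathcal K$. ∎

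### E. Proof of Theorem 3

Define $H(E)=E+\delta\operatorname{diag}(E_{22},E_{11})$ on the block. This operator depends on neither $\eta$ nor $\gamma$. The damping is $\lambda=\gamma\,\ell(E)$, where $\ell(E)=\langle E,H(E)\rangle^{1/2}$.

Write (12) as $E_+=\Psi(E)+O_*(\epsilon^2)$. The map $\Psi$ is continuous away from zero, and $\Psi(sE)=s\Psi(E)$ for all real $s\neq0$.

It suffices to find $F\ne0$ with
$$\Psi(F)=\rho F,\qquad|\rho|\ge1-6\gamma/\delta .$$
Indeed, starting from $E_0=sF$, induction gives $E_t/s\to\rho^tF$ as $s\downarrow0$ for each fixed $t$.

If $\eta>1$, take $F=e_1e_1^\top$, for which $\rho=1-2\eta$. If $\eta\le6\gamma/\delta$, take $F=e_1e_2^\top$, for which $\rho=1-\eta$.

In the remaining case $6\gamma/\delta<\eta\le1$, we seek
$$F=\begin{bmatrix}1&b\\b&\sigma\end{bmatrix},\qquad\sigma>0 .$$
Put $\Delta=\sigma+\lambda$, $\theta=\sigma/\Delta$ and $m=1-\eta(\sigma+\delta)/\Delta$. By (12),
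$$\begin{aligned}\Psi_{22}&=m^2\sigma,\\ \Psi_{12}=\Psi_{21}&=(1-\eta-\eta\theta m)\,b,\\ \Psi_{11}&=1-2\eta(1+\delta\sigma)+\eta^2\theta b^2/\Delta .\end{aligned}\tag{13}$$

We treat $\theta\in[1/2,1]$ as a free parameter and match $\gamma$ afterwards. Let $u$ be the larger root of
$$u^2=1-\eta+\eta\theta u .$$
Evaluating both sides at $\theta$ and at $1$ shows that $\theta\le u\le1$. Set
$$\Delta=\frac{\eta\delta}{1+u-\eta\theta},\quad \sigma=\theta\Delta,\quad \lambda=(1-\theta)\Delta,\quad b^2=\frac{\Delta\,(u^2-1+2\eta+2\eta\delta\sigma)}{\eta^2\theta}.$$
Then $\eta\delta/2\le\Delta\le\eta\delta$. Since $1-\eta\le u^2\le1$, we also have $0<b^2\le5\delta$. These choices give $m=-u$, so the right sides of (13) are $u^2\sigma$, $u^2b$ and $u^2$.

It remains to arrange that $\lambda=\gamma\,\ell(F)$. We have
$$\ell(F)^2=1+2b^2+\sigma^2+2\delta\sigma\le 9/4 .$$
The ratio $\lambda/\ell(F)$ is continuous in $\theta$, vanishes at $\theta=1$, and is at least $(1-\theta)\eta\delta/3$. At $\theta=1/2$ it is thus at least $\eta\delta/6>\gamma$.

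So the ratio equals $\gamma$ for some $\theta$, and this $\theta$ satisfies $1-\theta\le3\gamma/(\eta\delta)$. With $\rho=u^2$,
$$1-\rho=\eta(1-\theta u)\le\eta(1-\theta^2)\le2\eta(1-\theta)\le6\gamma/\delta .\qquad∎$$

### F. Proof of Theorem 4 and Remark 1

We return to the general blocks of Section III-D. Put $N=G-E$ and $h=\|E_{12}+E_{21}\|_F\le\epsilon$.

**Step 1: the T-RIP.** Let $Y=N\Pi_R$ or $Y=NV_2V_2^*$. Each represents a real tensor. In every slice, the rows of $E$ and $Y$ lie in the sum of the row spaces of $X$ and $X_\star$. All real linear combinations of $E$ and $Y$ therefore have tubal-rank at most $2r$.

Polarization gives $\|Y\|_F^2=\langle N,Y\rangle\le\delta\epsilon\|Y\|_F$. The same argument applies to columns, so
$$\|N\Pi_R\|_F,\ \|NV_2\|_F,\ \|\Pi_LN\|_F,\ \|U_2^*N\|_F\le\delta\epsilon.\tag{14}$$

**Step 2: one iteration.** The lower bound on $\lambda$ gives
$$\eta^2\|W\|\le\frac{\eta^2}{4\lambda}\le\frac{\eta}{40\delta\epsilon}.\tag{15}$$
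By Lemma 3 and (15),
$$GWG=(E_{12}+S+N)\,W\,(E_{21}+S+N)+O_*(\epsilon^2).$$
We also have $SW=\Theta_L^2$, $WS=\Theta_R^2$ and $S\Theta_R=\Theta_LS$. With $\psi(x)=1-\eta-\eta x+\eta^2x^2$, equation (6) becomes
$$\begin{aligned}E_+={}&(1-2\eta)E_{11}+E_{12}\psi(\Theta_R)+\psi(\Theta_L)E_{21}+(I-\eta\Theta_L)^2S\\&+\eta^2E_{12}WE_{21}+Z+O_*(\epsilon^2),\end{aligned}\tag{16}$$
where
$$\begin{aligned}Z={}&-\eta N(\Pi_R+\Theta_R-\eta\Theta_R^2)-\eta(\Pi_L+\Theta_L-\eta\Theta_L^2)N\\&+\eta^2(NWN+E_{12}WN+NWE_{21}).\end{aligned}$$
By (14) and (15),
$$\|Z\|_F\le5\eta\delta\epsilon+\frac{\eta h}{20},\qquad \eta^2\|E_{12}WE_{21}\|_F\le\frac{\eta h}{80\delta}.$$

Up to $O_*(\epsilon^2)$, the first four terms of (16) lie in the four orthogonal blocks. The fifth term lies in the $(1,1)$ block. We have $0\le\psi\le1-\eta$ on $[0,1]$. Each of the at most $k$ singular values of $S$ satisfies
$$(1-\eta\theta(\sigma))^2\sigma\le(1-\eta\theta(\sigma))\sigma\le(1-\eta)\sigma+\eta\lambda.\tag{17}$$
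Using $\lambda\sqrt k\le\epsilon/4$, we obtain
$$h_+\le(1-\eta)h+5\eta\delta\epsilon+\frac{\eta h}{20}+O_*(\epsilon^2),$$
$$\epsilon_+\le(1-\eta)\epsilon+\frac{\eta\epsilon}4+\frac{\eta h}{80\delta}+5\eta\delta\epsilon+\frac{\eta\epsilon}{20}+O_*(\epsilon^2).$$

**Step 3: the Lyapunov function.** Let $\Phi=\epsilon+h/(50\delta)$. Since $\delta\le1/20$, the last two inequalities give
$$\Phi_+\le(1-\eta)\Phi+0.65\,\eta\epsilon+0.675\,\eta\frac h{50\delta}+O_*(\Phi^2).$$
The right side is at most $(1-\eta/4)\Phi$ when $\Phi$ is small. Theorem 4 follows by induction, because $\epsilon\le\Phi\le\big(1+\frac1{50\delta}\big)\epsilon$. ∎

**Verification of Remark 1.** A half-step of APGD contains only one of the two linear terms in (3), and no quadratic term. By the estimates of Lemma 3 and (14), the first half-step gives
$$E'=(1-\eta)(E_{11}+E_{21})+(E_{12}+S)(I-\eta\Theta_R)+Z'+O_*(\epsilon^2),$$
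with $\|Z'\|_F\le2\eta\delta\epsilon$. In particular $\|E'\|_F\le1.1\epsilon+O_*(\epsilon^2)$.

Up to $O_*(\epsilon^2)$, the second half-step multiplies the first block row by $1-\eta$, applies a nonexpansive map to the second block row, and adds a term of norm at most $2\eta\delta\|E'\|_F$. Together with (17), this gives
$$\epsilon_+\le(1-\eta)\epsilon+\eta\lambda\sqrt k+4.2\,\eta\delta\epsilon+O_*(\epsilon^2)\le(1-\eta/2)\epsilon$$
for small $\epsilon$. No lower bound on $\lambda$ is used. ∎
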